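# Tie-Line Meters and a Common Clock Can Replace Communication in Economic AGC of Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conventional automatic generation control (AGC) uses only local frequency and tie-line flows, whereas its economically optimal variants exchange messages between control areas. We show that the messages can be dropped in the linearized lossless network model with first-order turbine-governors. Each area alternately runs and freezes a frequency integrator, following a common clock. The grid then performs Douglas–Rachford splitting on economic dispatch with line and generation limits. We assume a feasible problem, strongly convex costs, one area with a smooth cost and no generation limit, exact measurements, consistent controller initialization, and a common gain below explicit local bounds. With slowly lengthening switching intervals, the frequency is restored and the exact optimum is reached on every connected network, from every initial plant state. If the areas at both ends of each limited line have smooth costs and no generation limits, a fixed, sufficiently long period suffices. Convergence is then exponential, and each area learns its locational marginal price. In contrast, linear time-invariant controllers with the same measurements cannot reach even the uncongested optimum exponentially unless one area borders all the others. On some congested networks they cannot reach the optimum at any rate.**

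***Index Terms*—Automatic generation control, congestion management, decentralized control, economic dispatch, operator splitting.**

## I. Introduction

The control areas of an interconnection regulate frequency without talking to one another. Each area measures its own frequency and tie-line flows, and its automatic generation control (AGC) acts on these signals alone. As a result, each area covers its own load changes, even when a neighbor could do so more cheaply.

Li, Zhao, and Chen [1] showed that this closed loop, suitably tuned, is a primal-dual algorithm. By changing the underlying optimization problem they obtained an *economic AGC* that converges to the economic dispatch (ED). The change has two drawbacks. Neighboring areas must continuously exchange auxiliary variables, and the redispatch may overload lines. To limit the spread of disturbances, [1] also proposes a hybrid scheme that gives up some efficiency.

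This paper asks whether the measurements of conventional AGC already suffice for a dispatch that is both optimal and within line limits. We work with the plant model of [1] and prove three results.

1) *Time-invariant control is not enough* (Theorem 1). Take quadratic costs and no limits. Unless one area borders all the others, no local linear time-invariant controller reaches the optimum with an integrable frequency error. With one congested line, there are networks on which no such controller reaches it at all.

2) *A common clock is enough* (Theorem 4). We give a *gated AGC* that sends no messages and uses no loads, reactances, or costs of other areas. Assume strongly convex costs, one area with a smooth cost and no generation limit, a local gain bound, and consistent initialization. With lengthening switching intervals, the gated AGC converges globally to the optimum with line and generation limits. If the ends of all limited lines have smooth costs and no generation limits, a long fixed period gives exponential convergence. The limits are met asymptotically and may be exceeded during transients.

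3) *Measurement errors can be tolerated* (Theorem 5). In the fixed-period setting, add a small leak to the controller. Errors of size $\eta$ in the frequency and net-interchange data, including constant biases, then cause a root-mean-square error $O(\sqrt\eta)$. The readings used to enforce line limits are still assumed exact.

The mechanism is simple. When areas integrate their own frequencies, the integrators disagree by the changes in angle differences, and tie-line meters record these changes. Each area can therefore keep an exact account of how its price differs from a weighted average of its neighbors' prices. While the integrators run, price differences are tied to flows. Freezing the integrators lets the flows move while the prices stay fixed. Alternating the two modes allows both to reach their optimal values.

### A. Literature Review

Controllers that reach the exact dispatch on general networks have used neighbor communication or a coordinator. Examples are primal-dual and nodal-price schemes [1]–[4], distributed averaging [5]–[7], and gather-and-broadcast control [8]. Line limits are treated in [2]–[4], and exponential convergence of distributed averaging is proved in [7].

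Without communication, decentralized integral control restores frequency but leaves a dispatch error [6]. Zhang and Modiano [9] bound the excess cost by a multiple of the gain. They also observe numerically that delaying the start of integration reduces it. Our pricing mode is their price integrator with an added offset. The leaky integrator of Weitenberg *et al.* [10] equalizes marginal costs and tolerates biases, but leaves a frequency error. We borrow the leak in Section V.

The closest work is by Parandehgheibi, Turitsyn, and Modiano [11]. They use a line flow and a conserved quantity to replace one failed communication link. For several failed links they do not guarantee optimality. Liu and Dvorkin [12] derive prices from frequency in a model without a network, and leave locational prices from bus frequencies as future work. Theorem 4 obtains these prices using bus frequencies together with incident line flows. We know of no earlier communication-free scheme that reaches the exact dispatch exponentially on general networks, or that reaches the optimum under line limits.

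That time-varying decentralized feedback can outperform time-invariant feedback is classical [13]. Signal injection [14] and switched secondary control [15] have been used in microgrids. Douglas–Rachford splitting and its inexact form are developed in [16], [17], and our multiplier update has the extrapolated form of [18].

Section II gives the model, and Section III treats time-invariant controllers. Section IV presents the gated AGC, Section V adds measurement errors, and Section VI gives an example. The convergence proofs are in the Appendix.

## II. System Model

### A. Dynamic Network Model

Let $(\mathcal N,\mathcal E)$ be a connected graph with at least two buses. Each bus is a control area, and each line has an arbitrary orientation. Let $A$ be the incidence matrix, so that line flows $P$ give the net interchanges $N=AP$. Following [1], the deviations from the nominal operating point obey

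$$M\dot\omega=-D\omega+P^M-P^L-AP, \tag{1a}$$

$$\dot P=BA^\top\omega, \tag{1b}$$

$$T\dot P^M=-P^M+P^C-R^{-1}\omega. \tag{1c}$$

Here $\omega$ is the frequency, $P^M$ the mechanical power, $P^L$ the load, and $P^C$ the command. The matrices $M,D,B,T,R$ are diagonal and positive definite.

Let $L=ABA^\top$, with pseudoinverse $L^+$. Then $\mathbf 1^\top A=0$ and $\ker L=\operatorname{span}\mathbf 1$. Flows come from voltage angles, so $P(0)$ lies in $\mathcal V=\operatorname{range}(BA^\top)$. This subspace is invariant under (1b), and

$$P=BA^\top L^+AP\qquad\text{for all }P\in\mathcal V. \tag{2}$$

A controller is *local* if the only signals measured by area $j$ are $\omega_j$ and the flows on the lines incident to $j$.

### B. Economic Dispatch With Limits

For a constant load, the ED problem is

$$\begin{aligned}\min_{p,\;P\in\mathcal V}\quad&\sum_j C_j(p_j)\\ \text{s.t.}\quad&p=P^L+AP,\qquad p_j\in\mathcal J_j,\qquad P_l\in\mathcal I_l .\end{aligned} \tag{3}$$

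The sets $\mathcal J_j$ and $\mathcal I_l$ are nonempty closed intervals. Line $l$ is *limited* if $\mathcal I_l\ne\mathbb R$. Without limits, (3) is the ED problem of [1]. With every $\mathcal I_l=\{0\}$, it describes the steady state of conventional AGC.

Area $j$ is *flexible* if $\mathcal J_j=\mathbb R$ and $C_j$ has a Lipschitz derivative.

*Assumption A:* Each $C_j:\mathbb R\to\mathbb R$ is strongly convex with modulus $m_j>0$, at least one area is flexible, and (3) is feasible.

The supply curve of area $j$ is

$$\pi_j(\lambda_j)=\arg\min_{p_j\in\mathcal J_j}\{C_j(p_j)-\lambda_jp_j\}.$$

It is nondecreasing and $1/m_j$-Lipschitz. In a flexible area, its difference quotients also have a positive lower bound.

Problem (3) has a unique solution $(p^*,P^*)$. Its cost is finite and convex and its constraints are polyhedral, so multipliers exist [19, §28]. Let $\mathcal K(P)$ be the normal cone of $\mathcal I=\prod_l\mathcal I_l$ at $P$. There are $\lambda^*$ and $u\in\mathcal K(P^*)$ with $p^*=\pi(\lambda^*)$ and $A^\top\lambda^*+u\perp\mathcal V$. Fix $\kappa>0$ and put $\mu^*=Bu/\kappa$. The optimality conditions become

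$$\pi(\lambda^*)=P^L+AP^*,\qquad A\mu^*+L\lambda^*/\kappa=0,\qquad \mu^*\in\mathcal K(P^*). \tag{4}$$

Any $\lambda^*$ that satisfies (4) for some $\mu^*$ is a vector of *locational marginal prices* (LMPs).

## III. Limits of Time-Invariant AGC

In this section, $C_j(p_j)=m_jp_j^2/2$ and $\mathcal J_j=\mathbb R$. We take $\mathcal I_l=\{0\}$ on a set $\mathcal E_0$ of congested lines and $\mathcal I_l=\mathbb R$ elsewhere. Then $p^*=\Pi P^L$ for a matrix $\Pi$ with $\mathbf 1^\top\Pi=\mathbf 1^\top$.

Let $\mathcal N[v]$ consist of bus $v$ and its neighbors. We call the dispatch *nonlocal* if no nonzero vector in $\operatorname{range}\Pi$ is supported in a single set $\mathcal N[v]$. If $\mathcal E_0=\emptyset$, this range is spanned by $(1/m_j)_j$. In that case the dispatch is nonlocal exactly when no bus is adjacent to all the others.

Apply a load step to the system at rest, and let $\theta(t)=\int_0^t\omega$. The measurements of area $j$ are determined by the angles $\theta_v$ with $v\in\mathcal N[j]$. We therefore call a controller *local linear time-invariant* (LTI) if the Laplace transforms of its step responses satisfy, for all small real $s>0$,

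$$\hat P^M(s)=K(s)\hat\theta(s),\qquad K_{jv}(s)=0\ \text{ for }v\notin\mathcal N[j]. \tag{5}$$

The matrix $K$ includes the turbines. It need not be rational or stable.

*Theorem 1:* Let the dispatch be nonlocal.

1) If a local LTI controller gives $\omega\to0$ and $P^M\to\Pi P^L$ for every load step, then $\theta$ is unbounded whenever $\Pi P^L\ne0$. In particular, $\omega$ is then not integrable.

2) If $\operatorname{rank}\Pi\ge2$, no such controller exists.

3) No local, finite-dimensional, time-invariant $C^1$ controller, started at an equilibrium with $P^C=0$, satisfies

$$\|\omega(t)\|+\|P^M(t)-\Pi P^L\|\le ce^{-\gamma t}\|P^L\| \tag{6}$$

for fixed $c,\gamma>0$ and all sufficiently small steps.

*Proof:* Take a controller as in 1), and write $s\hat P^M=G(s)P^L$ and $s\hat\theta=\Theta(s)P^L$. By the final value theorem, $G\to\Pi$ and $s\Theta\to0$ as $s\downarrow0$. Put $Z=s^2M+sD+L$. Equations (1a) and (5) give $Z\Theta=G-I$ and $G=K\Theta$. Hence $(K-Z)\Theta=I$ and $K=G(K-Z)$.

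Let $Q$ be the orthogonal projector onto $(\operatorname{range}\Pi)^\perp$. Column $v$ of $K$ is supported in $\mathcal N[v]$, and $Q$ is injective on the vectors with that support. So for a constant $c$,

$$\|K\|\le c\|QK\|\le c\|QG\|\,(\|K\|+\|Z\|).$$

Since $QG\to0$ and $Z$ is bounded, $K\to0$. If $\theta$ is bounded, so is $\Theta P^L$, and then $\Pi P^L=\lim K\Theta P^L=0$. This proves 1).

The matrix $L\Theta=G-I-(sM+D)s\Theta$ is bounded. Thus $\Theta=\mathbf 1g(s)^\top+O(1)$ for some vector $g(s)$, and $G=K\mathbf 1g^\top+o(1)$. So $\Pi$ is a limit of matrices of rank at most one, which proves 2).

For 3), scale the step by $\epsilon$, divide (6) by $\epsilon$, and let $\epsilon\downarrow0$. Solutions depend differentiably on parameters, so the linearized closed loop also satisfies (6). Its controller has the form (5) with rational $K$. Since $\Pi\ne0$, this contradicts 1). ■

Part 2) applies, for example, to a path of eight buses whose middle line is congested. There $\operatorname{rank}\Pi=2$, every nonzero vector in $\operatorname{range}\Pi$ has at least four nonzero entries, and $|\mathcal N[v]|\le3$.

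*Remark:* For $\mathcal E_0=\emptyset$ the hypothesis is sharp. If $v$ is adjacent to all other buses, each area can compute $\theta_v$ and apply $P_j^C=-\kappa\theta_v/m_j$. The plant is exponentially stable, as the proof of Lemma 6 shows. For small $\kappa$, the added zero eigenvalue moves to $-\kappa\sum_jm_j^{-1}/\sum_j(D_j+R_j^{-1})+O(\kappa^2)$, so (6) holds. The two-bus network of [11] has such a bus.

## IV. Gated AGC by Forward Engineering

The areas share a gain $\kappa>0$ and a schedule $0=t_0<t_0'<t_1<t_1'<\cdots$. Cycle $k$ consists of a *pricing window* $[t_k,t_k')$ and a *holding window* $[t_k',t_{k+1})$. Let $\tau_k$ be the shorter of their lengths. A superscript $k$ denotes a value at $t_k$.

Area $j$ stores a price $\lambda_j$, an account $Y_j$, and a number $\mu_l$ for each incident limited line. We set $\mu_l=0$ on the other lines. In the pricing window, the area applies

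$$\dot\lambda_j=-\kappa\omega_j,\qquad P_j^C=\pi_j(\lambda_j)+r_j^k,\qquad r_j^k=(A\mu^k)_j-Y_j^k. \tag{7a}$$

In the holding window, it applies

$$\dot\lambda_j=0,\qquad P_j^C=\pi_j(\lambda_j). \tag{7b}$$

At the end of the cycle, it updates

$$Y_j^{k+1}=Y_j^k+N_j(t_k')-N_j(t_k), \tag{7c}$$

$$\mu_l^{k+1}=w_l-\operatorname{proj}_{\mathcal I_l}(w_l),\qquad w_l=\mu_l^k+2P_l^{k+1}-P_l^k. \tag{7d}$$

The two ends of a line start with the same $\mu_l^0$ and observe the same flow, so their copies of $\mu_l$ agree. The controller is therefore local. If no line is limited, it uses only $\omega_j$ and $N_j$, the two ingredients of the area control error.

We require

$$\kappa<\frac{2m_j}{T_j}\sqrt{\frac{D_j}{R_j}}\qquad\text{for every }j, \tag{8}$$

and the initialization

$$Y^0=-L\lambda^0/\kappa. \tag{9}$$

Condition (9) holds if $Y^0=0$ and all areas start from the same price.

*Lemma 2:* Under (9), for every load trajectory and every $k$,

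$$Y^k=-L\lambda^k/\kappa,\qquad r^k=A\mu^k+L\lambda^k/\kappa. \tag{10}$$

*Proof:* In a pricing window, $\dot N=L\omega=-L\dot\lambda/\kappa$. In a holding window, $\lambda$ is constant. The claim follows from (7c) by induction. ■

We now identify the algorithm that the closed loop performs. Let the load be constant. For flows, write $\langle x,y\rangle=x^\top B^{-1}y$ and $|x|^2=\langle x,x\rangle$. Put $z^k=P^k-\mu^k$ and $F(\lambda)=\pi(\lambda)+L\lambda/\kappa$, and define

$$a^k=\pi(\lambda^k)-P^L-AP^k,\qquad b^{k+1}=A(P^{k+1}-z^k)+L\lambda^{k+1}/\kappa. \tag{11}$$

Let $h=P^C-P^L-AP$ be the imbalance of the command. In the pricing window, $AP=AP^k-L(\lambda-\lambda^k)/\kappa$. Together with (10), this gives

$$h=F(\lambda)-P^L-Az^k\qquad\text{on }[t_k,t_k'). \tag{12}$$

Thus $h$ equals $a^{k+1}+b^{k+1}$ at the end of the pricing window, and $a^{k+1}$ at the end of the holding window.

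*Proposition 3:* Let $f(P)=\sum_jC_j(P_j^L+(AP)_j)$ if $P\in\mathcal V$ and the generation limits hold, and let $f(P)=+\infty$ otherwise. If $h=0$ at the end of both windows, then

$$\begin{aligned}P^{k+1}&=\arg\min_P\Big\{f(P)+\frac\kappa2|P-z^k|^2\Big\},\\ z^{k+1}&=z^k+\operatorname{proj}_{\mathcal I}(2P^{k+1}-z^k)-P^{k+1}.\end{aligned} \tag{13}$$

*Proof:* We have $a^{k+1}=b^{k+1}=0$. The first equality says that $\lambda^{k+1}$ is a subgradient of the cost, with generation limits included, at $P^L+AP^{k+1}$. The second says that $A^\top\lambda^{k+1}+\kappa B^{-1}(P^{k+1}-z^k)\perp\mathcal V$. These are the optimality conditions of the minimization. The formula for $z^{k+1}$ restates (7d). ■

Iteration (13) is Douglas–Rachford splitting for (3). Its first step couples all areas, and the grid solves it physically. The plant does not settle exactly in a finite window, however. The main theorem shows that the remaining transients leave no error in the limit.

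By the *system data* we mean the matrices in (1), the gain $\kappa$, the moduli $m_j$, the set of flexible areas, and the Lipschitz constants of their marginal costs. Define

$$E(t)=\|\omega\|+\|P^M-p^*\|+\|P-P^*\|+\|\lambda-\lambda^*\|.$$

*Theorem 4:* Let the load be bounded, measurable, and eventually constant, and let Assumption A hold for its final value. Apply the gated AGC (7), under (8) and (9), from any initial plant state with $P(0)\in\mathcal V$.

1) If $\tau_k/\log k\to\infty$, then $\omega\to0$, $P^M\to p^*$, and $P\to P^*$. The prices are bounded, and each limit point of $\lambda(t)$ is an LMP vector.

2) Suppose that both ends of every limited line are flexible. Then $\lambda^*$ is unique. There are $\tau_*<\infty$ and $\varrho\in(0,1)$, depending only on the system data, such that if every $\tau_k\ge\tau_*$, then

$$E(t)\le\bar c\,\varrho^k\qquad\text{for }t\in[t_k,t_{k+1}), \tag{14}$$

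where $\bar c$ depends on the trajectory. With windows of equal length, the controller is periodic and the convergence is exponential in $t$.

3) In the setting of 2), suppose that the load is constant from time zero, and that no line is limited or the graph is a tree. Then $\mu^*$ is unique, and we may take $\bar c=c\,(E(0)+\|\mu^0-\mu^*\|)$ with $c$ depending only on the system data.

*Proof:* See the Appendix. ■

*Remark:* The constants $\tau_*$ and $\varrho$ do not depend on the load, the values of the limits, or the initial state. The set of congested lines need not be known, and the binding constraints may be linearly dependent. Choosing a period above $\tau_*$ requires information about the network at design time. The schedule in 1) requires none.

## V. Gated AGC With Measurement Errors

Identity (10) is a conservation law, so errors in it would accumulate. The same effect makes decentralized integrators fail under unequal frequency biases [8], [10]. We therefore add a leak. At each $t_k$, just before computing its offset, each area multiplies both $\lambda_j$ and $Y_j$ by $1-\epsilon$. This operation preserves (10) and shrinks any violation of it.

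*Theorem 5:* Let Assumption A hold for a constant load $d$, let (8) hold, and let both ends of every limited line be flexible. Use the leak, with all windows of one length $\tau\ge\tau_*$. Suppose that:

- $\|P^L(t)-d\|\le\sigma$ for all $t$;
- the frequencies in (7a) and the updates (7c) carry arbitrary measurable errors of norm at most $\eta$;
- the flow readings in (7d) are exact.

Define $E$ using the optimum for $d$. There are $c>0$ and $\epsilon_*\in(0,1)$, depending only on $\tau$ and the system data, such that for $0<\epsilon\le\epsilon_*$,

$$\limsup_{t\to\infty}\Big(\frac1t\int_0^tE^2\Big)^{1/2}\le c\Big(\sigma+\epsilon\|\lambda^*\|+\frac\eta\epsilon\Big). \tag{15}$$

Condition (9) is not needed. If no line is limited or the graph is a tree, the same bound holds for $\limsup_{t\to\infty}E(t)$.

*Proof:* See the Appendix. ■

For small $\eta$, the choice $\epsilon=\sqrt\eta$ gives an error $O(\sigma+\sqrt\eta)$.

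## VI. Case Study

We examine the four-area ring of [1] analytically, with equal costs $mp_j^2/2$ and no limits. No area borders the other three. By Theorem 1, no local LTI controller reaches the optimum exponentially. By Theorem 4, the periodic gated AGC does.

The generator data in [1] are $T_j=4$, $R_j=0.05$, and $D_j\ge1$. Condition (8) holds for $\kappa<\sqrt5\,m$, and we take $\kappa=m$. For a fully settled cycle, the equalities $a^{k+1}=b^{k+1}=0$ give

$$N^{k+1}-AP^*=(I+L)^{-1}(N^k-AP^*).$$

With zero nominal angle differences, the line data in [1] give $B_l>17$ on every line. The nonzero eigenvalues of $L$ therefore exceed $34$. Each fully settled cycle reduces the interchange error by a factor of at least $35$.

## VII. Conclusion

In the linearized model, and under the assumptions of Theorem 4, the measurements of conventional AGC suffice for frequency restoration, exact dispatch, congestion management, and locational pricing. The areas share only a clock, a gain, and an initialization. Theorem 1 shows that local LTI control cannot do the same. Nonlinear or lossy power flows, and enforcement of the limits during transients, are not covered here.

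## Appendix

Throughout, $c$ denotes a positive constant that may change from line to line. All constants depend only on the system data, unless stated otherwise.

The closed loop is globally Lipschitz within each window, so solutions exist for all time. Lemma 2 holds for every load trajectory. In proving Theorem 4, we may therefore discard finitely many cycles and take the load to be constant.

The map $F$ is Lipschitz and strongly monotone. Indeed, for $x=\lambda-\lambda'$ and a flexible area $j$,

$$x^\top(F(\lambda)-F(\lambda'))\ge c\,x_j^2+x^\top Lx/\kappa,$$

and the right side is positive definite because $\ker L=\operatorname{span}\mathbf 1$.

### A. One Cycle of the Plant

Let $q=P^M-P^C$ and $\xi(t)=(\omega,q,h)$. Define

$$\xi^k=\big(\omega(t_k),\ P^M(t_k)-\pi(\lambda^k),\ a^k\big),$$

which is the value of $\xi$ before the offset $r^k$ is applied. Put

$$\nu_k^2=\|\xi^k\|^2+\|r^k\|^2,\qquad \delta_k=\|\xi^{k+1}\|+\|b^{k+1}\|.$$

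*Lemma 6:* There is $\gamma>0$ such that

$$\delta_k\le ce^{-\gamma\tau_k}\nu_k, \tag{16}$$

$$\|\xi(t)\|+\|\lambda(t)-\lambda^k\|\le c\nu_k\qquad\text{on }[t_k,t_{k+1}). \tag{17}$$

*Proof:* Within either window, almost everywhere,

$$\begin{aligned}M\dot\omega&=-D\omega+q+h,\\ T\dot q&=-q-R^{-1}\omega+\kappa T\Gamma\omega,\\ \dot h&=-(L+\kappa\Gamma)\omega.\end{aligned} \tag{18}$$

Here $\Gamma(t)$ is diagonal. In a pricing window it satisfies $\frac{d}{dt}\pi(\lambda)=\Gamma\dot\lambda$ and $0\le\Gamma_j\le1/m_j$. In a holding window, $\Gamma=0$.

*Pricing window.* By (12), $h=\nabla\Phi(\lambda)$ for a strongly convex function $\Phi$ with Lipschitz gradient. Normalize $\min\Phi=0$. Then $\Phi$ lies between two positive multiples of $\|h\|^2$, and $\dot\Phi=-\kappa h^\top\omega$. Let

$$H=\tfrac12\omega^\top M\omega+\tfrac12q^\top RTq+\Phi/\kappa.$$

By (18),

$$\dot H=-\sum_j\big(D_j\omega_j^2-\kappa R_jT_j\Gamma_j\,\omega_jq_j+R_jq_j^2\big).$$

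Condition (8) says that $\kappa R_jT_j/m_j<2\sqrt{D_jR_j}$. Hence $\dot H\le-c(\|\omega\|^2+\|q\|^2)$.

As in [7], we add a cross term. By (18) and Young's inequality,

$$\begin{aligned}\frac d{dt}(-h^\top M\omega)&=\omega^\top(L+\kappa\Gamma)M\omega+h^\top(D\omega-q)-\|h\|^2\\&\le-\tfrac12\|h\|^2+c(\|\omega\|^2+\|q\|^2).\end{aligned}$$

For small $\vartheta>0$, the function $H-\vartheta h^\top M\omega$ lies between two positive multiples of $\|\xi\|^2$, and its derivative is at most $-c\|\xi\|^2$. Since $\xi(t_k)=\xi^k+(0,-r^k,r^k)$, we obtain

$$\|\xi(t)\|\le ce^{-\gamma(t-t_k)}\nu_k\qquad\text{on }[t_k,t_k'). \tag{19}$$

Integrating $\dot\lambda=-\kappa\omega$ gives the bound on $\lambda$ in (17).

*Holding window.* At $t_k'$, the vector $\xi$ jumps by $(0,r^k,-r^k)$, so $\|\xi(t_k')\|\le c\nu_k$. By (10), $\mathbf 1^\top r^k=0$. Thus $\mathbf 1^\top h$ does not jump, and by (18) it stays constant in this window. Define

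$$\bar\xi=\frac{\mathbf 1^\top h}{\sum_j(D_j+R_j^{-1})}\big(\mathbf 1,\ -R^{-1}\mathbf 1,\ (D+R^{-1})\mathbf 1\big).$$

This is an equilibrium of (18) with $\Gamma=0$, and (19) gives $\|\bar\xi\|\le ce^{-\gamma\tau_k}\nu_k$.

The difference $\xi-\bar\xi$ solves (18) and has its third component orthogonal to $\mathbf 1$. For such solutions, $\frac12h^\top L^+h$ lies between two positive multiples of $\|h\|^2$ and has derivative $-h^\top\omega$. We can therefore repeat the pricing-window argument with this function in place of $\Phi/\kappa$. After decreasing $\gamma$ if necessary,

$$\|\xi(t)-\bar\xi\|\le ce^{-\gamma(t-t_k')}\nu_k.$$

This proves (17) and the bound on $\xi^{k+1}$ in (16). Finally, $b^{k+1}$ is the difference between the values of $h$ at the ends of the two windows. It obeys the same bound. ■

### B. A Descent Inequality

Fix a solution $(\lambda^*,\mu^*)$ of (4), and let $z^*=P^*-\mu^*$. A tilde denotes the deviation from a starred value, and $\tilde p^k=\pi(\lambda^k)-p^*$. By (2), (4), and (11),

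$$\tilde P^k=BA^\top L^+(\tilde p^k-a^k). \tag{20}$$

On cycle $k$, (17) gives $\|P^C-p^*\|\le\|\tilde p^k\|+c\nu_k$. Also $P^M=P^C+q$ and $A(P-P^*)=P^C-p^*-h$. Therefore, on this cycle,

$$\begin{aligned}\|\omega\|+\|P^M-p^*\|+\|P-P^*\|&\le c(\nu_k+\|\tilde p^k\|),\\ E(t)&\le c(\nu_k+\|\tilde\lambda^k\|).\end{aligned} \tag{21}$$

Let $\Delta^k=z^{k+1}-z^k$. In (7d), $\operatorname{proj}_{\mathcal I}(w)=w-\mu^{k+1}=P^{k+1}+\Delta^k$. Using also (10) and (11), we get

$$\mu^{k+1}\in\mathcal K(P^{k+1}+\Delta^k),\qquad r^{k+1}=b^{k+1}-A\Delta^k. \tag{22}$$

*Lemma 7:* There is $\beta>0$ such that $U_k=\frac12|\tilde z^k|^2+\beta\nu_k^2$ satisfies

$$\begin{aligned}U_{k+1}\le{}&U_k-\beta\nu_k^2-\tfrac14|\Delta^k|^2-\kappa^{-1}(\tilde\lambda^{k+1})^\top\tilde p^{k+1}\\&+c\,\delta_k\big(\|\tilde\lambda^{k+1}\|+\delta_k\big).\end{aligned} \tag{23}$$

*Proof:* We omit the superscript $k+1$ and write $\Delta=\Delta^k$. The normal cone of an interval is monotone. Applying this to each line in (22) gives $\langle\tilde\mu,\tilde P+\Delta\rangle\ge0$. Hence

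$$\tfrac12|\tilde z|^2-\tfrac12|\tilde z^k|^2+\tfrac12|\Delta|^2=\langle\Delta,\tilde P-\tilde\mu\rangle\le\langle\Delta+\tilde\mu,\tilde P\rangle.$$

Now $\Delta+\tilde\mu=P-z^k-\mu^*$. By (4) and (11), $A(\Delta+\tilde\mu)=b-L\tilde\lambda/\kappa$. Moreover, $\tilde p-a=A\tilde P$ is orthogonal to $\mathbf 1$. So (20) yields

$$\begin{aligned}\langle\Delta+\tilde\mu,\tilde P\rangle&=(b-L\tilde\lambda/\kappa)^\top L^+(\tilde p-a)\\&=-\kappa^{-1}\tilde\lambda^\top\tilde p+\kappa^{-1}\tilde\lambda^\top a+b^\top L^+(\tilde p-a).\end{aligned}$$

The last two terms sum to at most $c\delta_k(\|\tilde\lambda\|+\delta_k)$, because $\|a\|+\|b\|\le\delta_k$ and $\|\tilde p\|\le c\|\tilde\lambda\|$.

By (22), $\nu_{k+1}^2\le c_0(|\Delta|^2+\delta_k^2)$ for a constant $c_0$. Taking $\beta=1/(4c_0)$ proves (23). ■

The error term in (23) does not involve $\tilde\mu$. This is because measured flows lie in $\mathcal V$ even during transients. It is the reason why one window length works for all loads and limits.

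### C. Proof of Theorem 4

*Part 1).* By (4) and (11),

$$F(\lambda^{k+1})-F(\lambda^*)=A\tilde z^k+a^{k+1}+b^{k+1}.$$

Strong monotonicity gives $\|\tilde\lambda^{k+1}\|\le c(|\tilde z^k|+\delta_k)\le c\sqrt{U_k}$. By (16), the last term of (23) is then at most $ce^{-\gamma\tau_k}U_k$.

The hypothesis on $\tau_k$ makes $\sum_ke^{-\gamma\tau_k}$ finite. The three terms subtracted in (23) are nonnegative, since $\tilde\lambda^\top\tilde p\ge(\min_jm_j)\|\tilde p\|^2$. It follows that $U_k$ is bounded and that these three terms are summable. Thus $\nu_k$, $\Delta^k$, and $\tilde p^k$ tend to zero. By (21), $\omega$, $P^M$, and $P$ converge as claimed.

Since $\mathcal I$ is a product of intervals, $\mathcal K(x)\subseteq\mathcal K(P^*)$ for all $x\in\mathcal I$ close enough to $P^*$. So (22) implies

$$\mu^k\in\mathcal K(P^*)\qquad\text{for all large }k. \tag{24}$$

The sequences $\lambda^k$ and $\mu^k=P^k-z^k$ are bounded. Their limit points satisfy (4), by (24) and because $\tilde p^k\to0$ and $r^k\to0$. Bound (17) extends this conclusion to $\lambda(t)$.

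*Part 2).* Let $S$ be the set of flexible areas. No limited line is incident to an area $j\notin S$. For such $j$, (4) and (10) give $(L\tilde\lambda^{k+1})_j=\kappa r_j^{k+1}$. The principal submatrix of $L$ on the complement of $S$ is invertible, since the graph is connected and $S\ne\emptyset$. Using flexibility and (22), we obtain

$$\begin{aligned}\|\tilde\lambda^{k+1}\|^2&\le c\big(\|\tilde\lambda_S^{k+1}\|^2+\|r^{k+1}\|^2\big)\\&\le c\big((\tilde\lambda^{k+1})^\top\tilde p^{k+1}+|\Delta^k|^2+\delta_k^2\big).\end{aligned}$$

Insert this bound in (23), and apply Young's inequality to $\delta_k\|\tilde\lambda^{k+1}\|$. We find $\alpha,c_1>0$ such that $W_k=U_k+\alpha\|\tilde\lambda^k\|^2$ satisfies

$$W_{k+1}\le W_k-\beta\nu_k^2-\alpha\|\tilde\lambda^k\|^2-\tfrac18|\Delta^k|^2+c_1\delta_k^2. \tag{25}$$

By (16), we can choose $\tau_*$ so that

$$c_1\delta_k^2\le\beta\nu_k^2/4\qquad\text{whenever }\tau_k\ge\tau_*. \tag{26}$$

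Then $\nu_k$, $\tilde\lambda^k$, and $\Delta^k$ tend to zero. This holds for every solution of (4), so $\lambda^*$ is unique. As in Part 1), $P^k\to P^*$ and (24) holds.

It remains to prove the rate. The optimal line multipliers form the polyhedron

$$\mathcal M=\{\mu\in\mathcal K(P^*):A\mu=-L\lambda^*/\kappa\}.$$

Hoffman's theorem [20] bounds the distance from a point to a nonempty polyhedron by a constant times the violation of its defining linear constraints. The constant depends only on the coefficient matrix. The cone $\mathcal K(P^*)$ is defined by one of finitely many sign patterns, so here the constant can be chosen to depend only on $A$. For large $k$, (24) and (10) give

$$\operatorname{dist}(\mu^k,\mathcal M)\le c\|A\mu^k+L\lambda^*/\kappa\|=c\|r^k-L\tilde\lambda^k/\kappa\|. \tag{27}$$

Let $\overline W_k$ be the minimum of $W_k$ over $\mu^*\in\mathcal M$. By (20) and (27),

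$$\overline W_k\le c\big(\nu_k^2+\|\tilde\lambda^k\|^2\big). \tag{28}$$

Apply (25) at the minimizing $\mu^*$, and use (26) and (28). This gives $\overline W_{k+1}\le\varrho^2\overline W_k$ for all large $k$, with $\varrho\in(0,1)$ depending only on the system data. Now (14) follows from (21).

*Part 3).* If no line is limited, then $\mu^k=\mu^*=0$. If the graph is a tree, then $A$ is injective. In both cases $\mu^*$ is unique, and (27) and (28) hold for every $k$ without appeal to (24). Hence $W_k\le\varrho^{2k}W_0$. Since $r^0=A\tilde\mu^0+L\tilde\lambda^0/\kappa$, we have $W_0\le c(E(0)+\|\tilde\mu^0\|)^2$. The claim follows from (21). ■

### D. Proof of Theorem 5

Constants may now also depend on $\tau$. Let $\lambda^k$ and $Y^k$ denote the values just before the leak is applied, and put $\zeta^k=Y^k+L\lambda^k/\kappa$. The calculation in Lemma 2 gives $\|\zeta^{k+1}\|\le(1-\epsilon)\|\zeta^k\|+c\eta$. Hence

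$$\limsup_{k\to\infty}\|\zeta^k\|\le c\eta/\epsilon. \tag{29}$$

In this proof, *define* $r^k=A\mu^k+L\lambda^k/\kappa$. Define $a^k$, $b^k$, $\xi^k$, $\nu_k$, and $\delta_k$ from the actual samples, with $d$ in place of $P^L$. The derivation of (25) used only these definitions, the update (7d), and $P^k\in\mathcal V$. So (25) remains valid.

Compare cycle $k$ with an ideal cycle that starts from the same plant state and the price $\lambda^k$. The ideal cycle has load $d$, offset $r^k$, no leak, and no errors. The actual offset is

$$r^k-\epsilon L\lambda^k/\kappa-(1-\epsilon)\zeta^k.$$

By Gronwall's inequality, the states $(\omega,P,P^M,\lambda)$ of the two cycles differ throughout by at most $c(v_k+\epsilon\|\tilde\lambda^k\|)$, where

$$v_k=\sigma+\eta+\epsilon\|\lambda^*\|+\|\zeta^k\|.$$

The ideal cycle satisfies (21) and (26), and $\delta_k$ is a Lipschitz function of the final state. For the actual cycle, therefore,

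$$E(t)\le c\big(\nu_k+\|\tilde\lambda^k\|+v_k\big), \tag{30}$$

$$c_1\delta_k^2\le\tfrac12\beta\nu_k^2+c\epsilon^2\|\tilde\lambda^k\|^2+cv_k^2.$$

Choose $\epsilon_*$ so that $c\epsilon_*^2\le\alpha/2$ in the last inequality. Then (25) gives

$$W_{k+1}\le W_k-\tfrac12\beta\nu_k^2-\tfrac12\alpha\|\tilde\lambda^k\|^2+cv_k^2. \tag{31}$$

Sum (31), divide by the number of cycles, and apply (29) and (30). This proves (15).

If no line is limited or the graph is a tree, (28) holds for every $k$. Then (31) gives $W_{k+1}\le\varrho_1W_k+cv_k^2$ for some $\varrho_1<1$. Hence $\limsup W_k\le c\limsup v_k^2$, and (29) and (30) give the bound on $\limsup E(t)$. ■
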